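\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{itheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Empirical Risk Minimization Is Optimal Under Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Probably Approximately Correct (PAC) learning under Tsybakov noise, the Bayes classifier belongs to a known class of VC dimension $d$, and nearly random labels occur only on a set of small probability. For twenty years, the upper and lower bounds on the excess risk in this model were a logarithmic factor apart. Hanneke, Wang and Xu \cite{HWX26} recently proved that the lower bound is tight. They did so with a new proper learner that estimates a sequence of regions of different noise levels from the data.

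We give a short proof of their optimal rate by showing that it is attained by every empirical risk minimizer. The proof is a single chaining argument along the level sets of the noise, and the only result of learning theory that it takes for granted is Sauer's lemma. The bound holds for every sample size and also in expectation, and the learner needs neither the noise parameters nor the confidence level.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the PAC model of binary classification \cite{VC74,Val84}, a learner knows a concept class $\cH\subseteq\{0,1\}^{\cX}$ of VC dimension $d$. It receives a sample $S_n$ of $n$ independent examples from an unknown distribution $\cD$ on $\cX\times\{0,1\}$. With probability at least $1-\delta$, it should output a classifier $h$ whose error $\er_{\cD}(h)=\Pr(h(X)\neq Y)$ is close to the least error in $\cH$. The difference is called the excess risk, and the learner is \emph{proper} if its output always lies in $\cH$. The basic example is Empirical Risk Minimization (ERM), which returns any concept with the fewest mistakes on $S_n$.

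\paragraph{Realizable learning.}
When some concept has error zero, ERM has error $O((d\log(n/d)+\log(1/\delta))/n)$ \cite{VC74,BEHW89}. For some classes, the logarithm cannot be avoided by ERM \cite{AO07} or by any other proper learner \cite{BHMZ20}. Hanneke \cite{Han16} removed it with an improper learner.

\paragraph{Learning with label noise.}
Let $\eta(x)=\Pr(Y=1\mid X=x)$, and let $h^*(x)=\one(\eta(x)\ge1/2)$ be the Bayes classifier. Massart noise keeps $\eta$ away from $1/2$ everywhere. The behavior of ERM in that model is studied in \cite{MN06,GK06,ZH18}, and its worst-case rate again contains a logarithm. The model of Mammen and Tsybakov \cite{MT99,Tsy04} lets $\eta$ approach $1/2$, but limits how often it does so. For arbitrary noise, Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} recently found the optimal rate in terms of the least error in $\cH$. Their bound does not give the rates considered here, because that error can be a constant under Tsybakov noise.

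\subsection{Our contributions}

We use the same parametrization of the noise as \cite{HY15,HWX26}.

\begin{definition}[\textbf{Tsybakov Noise Condition}]\label{def:tn}
For $\alpha\in(0,1)$ and $a>0$, put $a'=(1-\alpha)(2\alpha)^{\alpha/(1-\alpha)}a^{1/(1-\alpha)}$. The family $\mathrm{TN}_{\cH}(a,\alpha)$ consists of the distributions for which $h^*\in\cH$ and
\[
\Pr\big(|\eta(X)-1/2|\le t\big)\le a'\,t^{\frac{\alpha}{1-\alpha}}\qquad\text{for all }t>0 .
\]
\end{definition}

For fixed $(a,\alpha)$, the known minimax lower bound on the excess risk has order $((d+\log(1/\delta))/n)^{1/(2-\alpha)}$; see \cite{MN06,HY15}. The upper bound of Massart and N\'ed\'elec \cite{MN06} for ERM has $d\log(n/d)$ in place of $d$. The main theorem of Hanneke, Wang and Xu \cite{HWX26} closes this gap: for sufficiently large $n$, a proper learner matches the lower bound. Their learner, MERIT, takes $a$, $\alpha$ and $\delta$ as inputs. Over about $\log\log(n/d)$ rounds, it uses fresh samples to prune the class and to isolate noisy regions, and it then selects a concept that does well on each region. We prove the same guarantee with ERM as the learner.

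\begin{itheorem}
For all $\cD\in\mathrm{TN}_{\cH}(a,\alpha)$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every empirical risk minimizer $\hat h\in\cH$ satisfies
\[
\er_{\cD}(\hat h)-\er_{\cD}(h^*)\le\frac{200}{1-\alpha}\left(\frac{a\,(d+\log(1/\delta))}{n}\right)^{\frac1{2-\alpha}} .
\]
\end{itheorem}

Thus the logarithm in the earlier ERM bound came from its analysis. We replace MERIT rather than reanalyze it, and nothing in the guarantee is lost. The learner is still proper, the restriction on $n$ disappears, and the leading constant is $O(a^{1/(2-\alpha)}(1-\alpha)^{-1})$, where that of \cite[Theorem~1]{HWX26} is $\Omega(a^{1/(2-\alpha)}(1-\alpha)^{-3})$. The result also answers four questions from \cite[Section~5]{HWX26}: the optimal rate is attainable without knowing $(a,\alpha)$, without knowing $\delta$, in expectation (Remark~\ref{rem:expectation}), and by a reduction to an ERM oracle (one call suffices).

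Several ingredients come from earlier work. The geometric schedule of noise levels, and the observation that their costs form a convergent series of the type $\sum_k k2^{-k}$, are from \cite[Section~3.1]{HWX26}. Splitting the instance space only in the analysis is familiar from work on plug-in and histogram rules \cite{AT07,BS18}. Measuring entropy relative to the mass of an enclosing region is the idea behind the capacity bounds of \cite{GK06}. We use chaining in the manner of Dudley \cite{Dud78}, applied to a shifted empirical process \cite{Weg03,LM12}. Zhivotovskiy and Hanneke \cite{ZH18}, building on \cite{LRS15}, used such processes to analyze ERM under Massart noise. What we add is a chain whose nets live on growing level sets of the noise. It treats all noise levels at once, and it needs no uniform Bernstein inequality, no Talagrand-type concentration and no fixed-point argument.

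\subsection{Paper outline}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} explains the idea informally. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:conclusion} lists some remaining questions. Appendix~\ref{sec:appendix} derives from Sauer's lemma the two textbook facts about VC classes that the proof uses.

\section{Preliminaries}\label{sec:prelim}

Let $(X,Y)\sim\cD$ and $S_n=((X_i,Y_i))_{i=1}^n\sim\cD^n$. We write $\mu$ for the law of $X$, $\hat\mu$ for the empirical measure of $X_1,\dots,X_n$, and $\widehat{\er}_{S_n}(h)$ for the fraction of $S_n$ that $h$ misclassifies. As in \cite{HWX26}, $\log x$ means $\log_2\max(x,2)$, so that $\log(1/\delta)\ge\max(1,\ln(1/\delta))$. We make the usual assumption that suprema over the class are measurable. We also assume $d\ge1$, since otherwise $\cH=\{h^*\}$.

The \emph{margin} at $x$ is $w(x)=|2\eta(x)-1|\in[0,1]$. Definition~\ref{def:tn}, applied at $t/2$, gives
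\begin{equation}\label{eq:noise}
\mu(w\le t)\le(a\,t^{\alpha})^{\frac1{1-\alpha}}\qquad\text{for all }t>0 .
\end{equation}
Taking $t=1$ shows that $a\ge1$.

Let $Z=1$ if $Y=h^*(X)$ and $Z=-1$ otherwise, and define $Z_i$ from $(X_i,Y_i)$ in the same way. Then $\E[Z\mid X]=w(X)$. We represent a concept $h$ by the set $A_h=\{x:h(x)\ne h^*(x)\}$. The family $\cC=\{A_h:h\in\cH\}$ shatters the same sets as $\cH$, so its VC dimension is $d$. Since $\one(h(X)\ne Y)-\one(h^*(X)\ne Y)=Z\one_{A_h}(X)$, we have
\begin{equation}\label{eq:shift}
\er_{\cD}(h)-\er_{\cD}(h^*)=2\big(\widehat{\er}_{S_n}(h)-\widehat{\er}_{S_n}(h^*)\big)+2L(A_h),
\end{equation}
where the \emph{shifted process} $L$ is defined, for every measurable $A\subseteq\cX$, by
\[
L(A)=\frac12\,\E\big[w(X)\one_A(X)\big]-\frac1n\sum_{i=1}^nZ_i\one_A(X_i).
\]

A family $\cN$ is an \emph{$r$-net} for a family $\mathcal F$ under a measure $Q$ if for each $A\in\mathcal F$ there is a $B\in\cN$ with $Q(A\sd B)\le r$. When no measure is named, it is $\mu$.

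\section{Technical Overview}\label{sec:overview}

This section is only motivation, and it ignores the dependence on $a$, $\alpha$ and $\delta$ in constants. By \eqref{eq:shift}, our task is to show that $\sup_{A\in\cC}L(A)=O(\epsilon)$, where $\epsilon=(d/n)^{1/(2-\alpha)}$.

\subsection{Proof of concepts}
The classical analysis draws one consequence from the noise condition: a concept with excess risk $\epsilon$ disagrees with $h^*$ on a set of mass $O(\epsilon^\alpha)$. A VC class can contain $(1/\epsilon)^{\Theta(d)}$ well-separated sets of mass $\epsilon^\alpha$, and this count produces the logarithm. But the noise condition also says where these sets lie. A set of mass $\epsilon^\alpha$ and excess risk $\epsilon$ has average margin $\epsilon^{1-\alpha}$, so most of it is inside the fixed region where $w=O(\epsilon^{1-\alpha})$. By \eqref{eq:noise}, that entire region has mass $O(\epsilon^\alpha)$. It therefore has room for only $2^{O(d)}$ well-separated sets from the class.

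\subsection{Design of the chain}
We approximate a set $A\in\cC$ in stages, starting from the empty set. Stage $k$ approximates only the part of $A$ where the margin is at most $t_k\approx2^k\epsilon^{1-\alpha}$, and does so to accuracy $r_k\approx4^{-k}\epsilon^\alpha$. By \eqref{eq:noise}, a net of size $2^{O(kd)}$ suffices. The step from stage $k-1$ to stage $k$ changes the approximation in two ways. Where $w\le t_{k-1}$, it makes corrections, and these have small mass. Where $w>t_{k-1}$, it only \emph{adds} points, and their negative drift in $L$ pays for their variance. A Chernoff bound and a union bound then show that the step raises $L$ by $O(kd/(nt_{k-1}))=O(k2^{-k}\epsilon)$. These increments sum to $O(\epsilon)$.

\section{Optimality of ERM under Tsybakov Noise Condition}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $\cH$ has VC dimension $d$ and that $\cD\in\mathrm{TN}_{\cH}(a,\alpha)$. For $n\ge1$ and $\delta\in(0,1)$, put
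\[
V=d+\log(1/\delta),\qquad \epsilon=(aV/n)^{\frac1{2-\alpha}} .
\]
With probability at least $1-\delta$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:main}
\er_{\cD}(h)-\er_{\cD}(h^*)\le2\big(\widehat{\er}_{S_n}(h)-\widehat{\er}_{S_n}(h^*)\big)+\frac{200\,\epsilon}{1-\alpha}.
\end{equation}
In particular, on this event every empirical risk minimizer has excess risk at most $200\epsilon/(1-\alpha)$.
\end{theorem}

Inequality \eqref{eq:main} is trivial when $\epsilon\ge1$, so we assume $\epsilon<1$. Then $d\le V<n$, because $a\ge1$. We first build the chain, then deduce the theorem from two good events, and finally bound the probabilities of these events.

\paragraph{The chain.}
Let $\kappa=\frac{2-\alpha}{1-\alpha}=2+\frac{\alpha}{1-\alpha}$. For $k\ge0$, define
\[
t_k=2^k\epsilon^{1-\alpha}/a,\qquad r_k=4^{-k}a\epsilon^\alpha,\qquad \Delta_k=\{x:w(x)\le t_k\}.
\]
The identity $\epsilon^{2-\alpha}=aV/n$ and the noise condition \eqref{eq:noise} give
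\begin{equation}\label{eq:scales}
t_kr_k=\frac{V}{nt_k}=2^{-k}\epsilon,
\qquad\qquad
\mu(\Delta_k)\le2^{\frac{k\alpha}{1-\alpha}}a\epsilon^\alpha=2^{\kappa k}r_k .
\end{equation}
Let $K$ be the least index with $t_K\ge1$. Then $\Delta_K=\cX$, and $K\ge1$ because $t_0<1$.

For $0\le k\le K$, we fix an $r_k$-net $\cN_k$ for the family $\cC_k=\{A\cap\Delta_k:A\in\cC\}$. Since $\mu(\Delta_0)\le r_0$, we can take $\cN_0=\{\emptyset\}$. For $k\ge1$, apply the VC covering bound (Lemma~\ref{lem:cover}) to $\cC_k$ with the measure $\mu(\cdot\mid\Delta_k)$ and the radius $2^{-\kappa k}$. By \eqref{eq:scales}, this gives an $r_k$-net $\cN_k\subseteq\cC_k$ with
\begin{equation}\label{eq:size}
|\cN_k|\le(6\cdot2^{\kappa k})^{2d}\le e^{4\kappa kd},
\end{equation}
where we used $6\le e^2\le e^{\kappa k}$. (If $\mu(\Delta_k)=0$, any one member of $\cC_k$ forms such a net.)

If $k\ge1$ and $B\in\cN_k$, then $B\cap\Delta_{k-1}\in\cC_{k-1}$. We can therefore fix a \emph{parent} $\pi_kB\in\cN_{k-1}$ with
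\begin{equation}\label{eq:parent}
\pi_kB\subseteq\Delta_{k-1},\qquad\mu\big((B\cap\Delta_{k-1})\sd\pi_kB\big)\le r_{k-1}.
\end{equation}
The nets and the parents depend on $\cD$ but not on the sample. The two good events are:
\begin{itemize}
\item $\cE_1$: \ $L(B)-L(\pi_kB)\le9\kappa k2^{1-k}\epsilon$ for all $1\le k\le K$ and all $B\in\cN_k$.
\item $\cE_2$: \ $L(A)-L(B)\le11\kappa\epsilon$ for all $A,B\in\cC$ with $\mu(A\sd B)\le r_K$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:links} and~\ref{lem:last} below, $\cE_1\cap\cE_2$ has probability at least $1-\delta$. Suppose that it occurs, and let $A\in\cC$. Since $\cC_K=\cC$, there is a $B\in\cN_K\subseteq\cC$ with $\mu(A\sd B)\le r_K$. Following parents from $B$ down to $\emptyset$, where $L(\emptyset)=0$, we obtain
\[
L(A)\le11\kappa\epsilon+9\kappa\epsilon\sum_{k\ge1}k2^{1-k}=47\kappa\epsilon\le\frac{100\,\epsilon}{1-\alpha}.
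\]
Now \eqref{eq:main} follows from \eqref{eq:shift}. For an empirical risk minimizer, the first term on the right of \eqref{eq:main} is at most zero, because $h^*\in\cH$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:links}
The event $\cE_1$ has probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Fix $1\le k\le K$ and $B\in\cN_k$. Write $t=t_{k-1}<1$, $r=r_{k-1}$ and $f=\one_B-\one_{\pi_kB}$, so that $f^2=|f|$. Inside expectations, $f$ and $w$ are evaluated at $X$. From $e^x\le1+x+x^2$ for $|x|\le1$, and from $\E[Z\mid X]=w$, we get
\[
\E\,e^{-tZf/2}\le1-\frac t2\,\E[wf]+\frac{t^2}4\,\E|f| .
\]
By independence and the inequality $\ln(1+x)\le x$,
\[
\ln\E\exp\Big(\frac{nt}2\big(L(B)-L(\pi_kB)\big)\Big)
=\frac{nt}4\,\E[wf]+n\ln\E\,e^{-tZf/2}
\le\frac{nt}4\,\E\big[t|f|-wf\big].
\]
We bound the last expectation using \eqref{eq:parent}. Outside $\Delta_{k-1}$, we have $f\ge0$ and $w>t$, so $t|f|-wf\le0$. Inside $\Delta_{k-1}$, we have $t|f|-wf\le2t|f|$, and $f$ is nonzero there on a set of mass at most $r$. Hence $\E[t|f|-wf]\le2tr$. By Markov's inequality, with probability at least $1-e^{-4\kappa kV}$,
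\[
L(B)-L(\pi_kB)\le tr+\frac{8\kappa kV}{nt}
\overset{\eqref{eq:scales}}{=}(1+8\kappa k)\,2^{1-k}\epsilon\le9\kappa k2^{1-k}\epsilon .
\]
By \eqref{eq:size} and a union bound over $k$ and $B$, the probability that $\cE_1$ fails is at most
\[
\sum_{k\ge1}e^{-4\kappa k(V-d)}\le\sum_{k\ge1}e^{-8k\log(1/\delta)}\le\delta\sum_{k\ge1}e^{-7k}\le\frac\delta2 .\qedhere
\]
\end{proof}

At the end of the chain, the approximation error has mass at most $V/n$. This is polynomially smaller than $\epsilon$, so the classical VC bound suffices despite its logarithm.

\begin{lemma}\label{lem:last}
The event $\cE_2$ has probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Since $\mu(\Delta_K)=1$ and $1\le t_K<2$, the relations \eqref{eq:scales} give
\begin{equation}\label{eq:top}
2^{-\kappa K}\le r_K\le V/n\le2^{1-K}\epsilon .
\end{equation}
The function $x\mapsto x\ln(2en/x)$ increases on $(0,2n]$. Together with \eqref{eq:top} and $\kappa K\ge2$, this gives $d\ln(2en/d)\le V\ln(2en/V)\le2\kappa KV$. We also have $\ln(2/\delta)\le V$. So, by Lemma~\ref{lem:vc}, with probability at least $1-\delta/2$, all $A,B\in\cC$ with $\mu(A\sd B)\le r_K$ satisfy $\hat\mu(A\sd B)\le(5+8\kappa K)V/n$. For these pairs,
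\[
L(A)-L(B)\le\tfrac12\mu(A\sd B)+\hat\mu(A\sd B)\le11\kappa K\,\frac Vn\le11\kappa K2^{1-K}\epsilon\le11\kappa\epsilon .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:expectation}
ERM does not depend on $\delta$, so its tail bound can be integrated. Let $R$ be its excess risk divided by $\frac{200}{1-\alpha}(ad/n)^{1/(2-\alpha)}$. For $s\ge1$, Theorem~\ref{thm:main} with $\delta=2^{-s}$ gives $\Pr(R>1+s)\le2^{-s}$, since $d+s\le(1+s)d$. Hence $\E R\le2+\int_1^\infty2^{-s}\,ds<3$, and the expected excess risk is at most $\frac{600}{1-\alpha}(ad/n)^{1/(2-\alpha)}$.
\end{remark}

\begin{remark}\label{rem:realizable}
The theorem is consistent with the suboptimality of ERM in the realizable case. A realizable distribution with $h^*\in\cH$ belongs to $\mathrm{TN}_{\cH}(2,\alpha)$ for every $\alpha$, because $\alpha^\alpha(1-\alpha)^{1-\alpha}\ge1/2$. For constant $\delta$ and $n>ed$, the choice $1-\alpha=1/\ln(n/d)$ gives $\epsilon=O(d/n)$. Theorem~\ref{thm:main} then becomes the classical bound $O((d/n)\log(n/d))$. That bound is tight for some classes \cite{AO07,BHMZ20}, so the factor $1/(1-\alpha)$ in the theorem has the right order as $\alpha\to1$.
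\end{remark}

\section{Conclusion and Future Works}\label{sec:conclusion}

ERM attains the minimax rate under Tsybakov noise. Regions of different noise levels explain this rate, as Hanneke, Wang and Xu recognized, but the learner does not have to find them.

Our argument leaves three questions untouched. The first is whether an improper learner can attain the same rate with a constant that stays bounded as $\alpha\to1$; by Remark~\ref{rem:realizable}, ERM cannot. The second is what happens under the weaker Bernstein class condition, where the bound \eqref{eq:noise} on level sets is not available. The third, raised in \cite{HWX26}, is whether the optimal rate can be attained in polynomial time for classes such as halfspaces.

\appendix
\section{Covering and Concentration Inequalities}\label{sec:appendix}

Both lemmas below are classical, and so are their proofs. Neither involves the labels or the noise. The first is due to Dudley \cite{Dud78}. The second is a form of the relative deviation bound of Vapnik and Chervonenkis \cite{VC74}, which we prove by shifted symmetrization (compare \cite{ZH18}). Throughout, $\mathcal F$ is a nonempty family of measurable subsets of $\cX$ with VC dimension at most $d$, where $d\ge1$. We use Sauer's lemma \cite{Sau72} in its usual form \cite{BEHW89}: \emph{on any sequence of $m\ge d$ points, $\mathcal F$ induces at most $(em/d)^d$ distinct membership patterns.}

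\begin{lemma}[\textbf{VC Covering Bound}]\label{lem:cover}
For every probability measure $Q$ and every $\rho\in(0,1]$, the family $\mathcal F$ has a $\rho$-net $\cN\subseteq\mathcal F$ under $Q$ with $|\cN|\le(6/\rho)^{2d}$.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_M\in\mathcal F$ satisfy $Q(A_i\sd A_j)>\rho$ for all $i\ne j$. A maximal family of this kind is a $\rho$-net, so it suffices to show that $x=M^{1/d}$ is at most $(6/\rho)^2$. We may assume $x\ge e$. Then $m=\lceil2\ln(M)/\rho\rceil$ satisfies $d\le m\le3d\ln(x)/\rho$. Draw $m$ independent points from $Q$. The probability that some $A_i\sd A_j$ with $i\ne j$ contains none of them is at most $\binom M2e^{-\rho m}<1$. So there are $m$ points on which the $M$ sets induce distinct patterns. Sauer's lemma and the inequality $\ln x\le2\sqrt x/e$ now give
\[
x\le\frac{em}d\le\frac{3e\ln x}\rho\le\frac{6\sqrt x}\rho .\qedhere
\]
\end{proof}

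\begin{lemma}[\textbf{Relative Deviation Bound}]\label{lem:vc}
Let $n\ge d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $A,B\in\mathcal F$ satisfy
\[
\hat\mu(A\sd B)\le3\mu(A\sd B)+\frac{4d\ln(2en/d)+2\ln(1/\delta)}n .
\]
\end{lemma}

\begin{proof}
Let $G$ range over the sets $A\sd B$ with $A,B\in\mathcal F$, and let $X_1',\dots,X_n'$ be an independent copy of $X_1,\dots,X_n$. By Jensen's inequality,
\[
\E\sup_G\exp\Big(\frac n2\big(\hat\mu(G)-3\mu(G)\big)\Big)
\le\E\sup_G\prod_{i=1}^n\exp\Big(\frac{\one_G(X_i)-3\cdot\one_G(X_i')}2\Big).
\]
Swap each pair $(X_i,X_i')$ independently with probability $1/2$. This does not change the right side. Now condition on the $2n$ points, so that only the swaps are random. By Sauer's lemma, the sets $G$ induce at most $(2en/d)^{2d}$ patterns on these points, and we bound the supremum by the sum over the patterns. For a fixed pattern, the $n$ factors are independent. The $i$th has mean $1$, $(e^{1/2}+e^{-3/2})/2$ or $e^{-1}$, according as $G$ contains neither, one or both points of the $i$th pair. All three values are at most $1$. The right side is therefore at most $(2en/d)^{2d}$, and Markov's inequality gives the claim.
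\end{proof}

\end{document}
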